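# Recovering Regular Hidden Factorial Structure in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Arnal, Berenfeld, Rosenberg and Cabannes, $N$ input tokens and $M$ output tokens are unknown relabelings of products of small factors, and each output factor depends on a few input factors. We show that the factors themselves can be found efficiently. We assume uniform inputs and a regularity condition with a parameter $K$, which is polylogarithmic with high probability for bounded alphabets, sparse graphs and Dirichlet tables.

Any predictor with excess cross-entropy $\eta\le K^{-O(1)}$, whatever its architecture, can be converted in polynomial time into the dependency graph and the hidden coordinates. Up to unavoidable symmetries, these are correct outside a set of tokens of mass $K^{O(1)}\eta$. Given $n$ samples and $K\ge\log_2(NMn)$, alternating this conversion with a convex program recovers the factorization exactly once every token has expected count $K^{O(1)}$. The loss then decays as if the factorization were known. Before that point, and once the inputs are well sampled, the optimal loss is governed by the mass of rare outputs. We prove upper and lower bounds that match for each regular distribution, up to powers of $K$ and a parametric term.

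## 1 Introduction

**Context and motivations.** Arnal et al. (2024) proposed that large discrete prediction problems are learnable because they secretly split into small ones. Their experiments show that neural networks benefit from such a structure without being told of it. They also construct an estimator whose error depends only on the small problems. That estimator searches over all factorizations, however, and its guarantee applies only at accuracies that call for more than $NM$ samples. Their generalization experiments rely on an oracle that supplies embeddings adapted to the factors, and they close by suggesting that a first task could take the place of this oracle.

One question underlies these points: *can the hidden factors be found?* Good prediction does not obviously suffice. There may be logarithmically many factors with overlapping parents, and a predictor with small loss can be arbitrarily wrong on almost all pairs $(x,y)$, because almost all pairs can be very unlikely.

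**Contributions.** We answer the question for uniform inputs and *$K$-regular* factorizations, whose tables are small, noisy and free of accidental coincidences (Subsection 2.2). The graph, the tables, the factor sizes and both relabelings are unknown. Running times are polynomial in $N$ and $M$.

1. We recover the factorization from any predictor of loss at most $K^{-O(1)}$, with an error linear in that loss (Theorem 1).
2. For $K\ge\log_2(NMn)$, we recover it from $n$ samples: approximately when $n\ge K^{O(1)}(N+M)$, and exactly when every token has expected count $K^{O(1)}$ (Theorem 2).
3. We show that the resulting learning curve is optimal for each regular distribution, up to powers of $K$ and a term of order $1/n$ (Theorem 3).
4. We deduce that a first task supplies a factorization-compatible embedding, with which new tasks on a few of its input factors can be learned from very few examples (Corollary 1).

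**Related works.** The search for a relabeling that makes coordinates independent goes back to Barlow et al. (1989); see also Painsky et al. (2016). For continuous data, Hyvärinen et al. (2019) and Lachapelle et al. (2026) identify factors from conditional independence and sparsity when the distribution is known exactly. The ambiguity that remains in our input factors is a discrete counterpart of the one found by Lachapelle et al. Kivva et al. (2021) and Zhang et al. (2026) recover discrete latent variables when the observations come with known coordinates.

Nielsen et al. (2025) show that a small Kullback–Leibler divergence does not in general force similar representations. The positive bound of Nielsen et al. (2026) scales with the inverse of the smallest conditional probability, which is at least $M$. Our conclusion concerns discrete factors rather than embeddings, and it loses only a power of $K$.

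On the algorithmic side, Buhai et al. (2026) recover the coordinates of a relabeled hypercube from sparse observations, and Brakensiek and Davies (2022) factor perturbed tensor graphs. Choi et al. (2026) prove prediction guarantees for gradient training when the logits are bounded and of fixed rank. We know of no earlier efficient recovery guarantee for the general model of Arnal et al.

Our proofs use several existing ideas. Analogies correspond to equal probability ratios (Pennington et al., 2014), and they arise from independent attributes (Korchinski et al., 2025). Product graphs can be factored by following their squares (Feigenbaum et al., 1985). Weighted nuclear norms control matrix estimation under non-uniform sampling (Foygel et al., 2011). Rare tokens can produce power laws (Hutter, 2021).

## 2 Setting

The input $x$ is uniform on a set $\mathcal X$ of size $N$. The output $y$ lies in a set $\mathcal Y$ of size $M$ and has conditional law $p(y|x)$. We write $P(x,y)=p(y|x)/N$, and $\nu$ for the law of $y$. A predictor $\hat p$ is any conditional distribution, and its loss is
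$$\mathcal L(\hat p)=\mathbb E_P\log\frac{p(y|x)}{\hat p(y|x)} .$$

### 2.1 Hidden Factorizations

There are unknown bijections $\mathcal X\cong\prod_{i\in[k]}\mathcal X_i$ and $\mathcal Y\cong\prod_{j\in[\ell]}\mathcal Y_j$, with factors of size at least two, and nonempty parent sets $I_j\subseteq[k]$, such that
$$p(y|x)=\prod_{j\in[\ell]}p_j(y_j\,|\,x_{I_j}).\tag{FH}$$
We call $p_j$ the $j$-th *table*. It has $|\mathrm{pa}_j|=\prod_{i\in I_j}|\mathcal X_i|$ rows, each of length $q_j=|\mathcal Y_j|$. The children of $i$ are $\mathrm{ch}(i)=\{j:i\in I_j\}$.

Some features of a factorization leave no trace in $p$. Input factors with the same children only ever appear together, so we merge them throughout. We may also reorder the factors, permute the values of an output factor, or replace each $x_i$ by
$$\sigma_i\big(x_i\,;\,(x_{i'})_{\mathrm{ch}(i')\supsetneq \mathrm{ch}(i)}\big),\tag{1}$$
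where $\sigma_i$ is a permutation in its first argument. A change of the form (1) only permutes the rows of each table. We call factorizations related by these operations *equivalent*. When no set of children contains another, (1) simply renames the values of each factor.

An algorithm *recovers the factorization with error $\beta$* if it returns factor sizes, parent sets and coordinates for all tokens that agree with one equivalent factorization. The coordinates may be wrong on a fraction $\beta$ of the inputs and on outputs of $\nu$-mass $\beta$. Recovery is *exact* if $\beta=0$.

### 2.2 Regular Factorizations

Let $\kappa_j$ be the smallest entry of $p_j$, and let $\partial j=\{j':I_{j'}\cap I_j\ne\emptyset\}$. Let $\mathbf y$ be the concatenation of the one-hot encodings of $y_1,\dots,y_\ell$. If $\mathbf y+\mathbf y'=\mathbf w+\mathbf w'$, then (FH) gives
$$p(y|x)\,p(y'|x)=p(w|x)\,p(w'|x)\quad\text{for all }x.$$
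We then call $(y,y';w,w')$ an *analogy*, as in (king, woman; queen, man).

**Definition.** For an integer $K\ge2$, the factorization is *$K$-regular* if the following conditions hold.

- **(R1) Size.** We have $\ell\le K$, and $|\mathrm{pa}_j|\le K$ for all $j$.
- **(R2) Noise.** We have $\prod_{j'\in\partial j}\kappa_{j'}\ge1/K$ for all $j$.
- **(R3) Distinct rows.** Any two rows of a table differ by at least $1/K$ in some entry.
- **(R4) No accidental analogy.** If $\mathbf y+\mathbf y'\ne\mathbf w+\mathbf w'$, then
$$\max_x\left|\log\frac{p(w|x)\,p(w'|x)}{p(y|x)\,p(y'|x)}\right|\ge \frac1K.$$

Regularity is preserved by equivalence and by increasing $K$. It allows the ratios between entries of $p$ to be polynomially large in $M$, even when $K$ is of order $\log M$.

**Example (Noisy copy).** Let $y$ be a copy of $x\in\{0,1\}^\ell$ in which bit $j$ is flipped with probability $\theta_j\in[c,1/2-c]$, for a constant $c>0$. Then $K=O(\ell)=O(\log M)$.

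The random tables used in the experiments of Arnal et al. are also regular.

**Proposition 1.** *Suppose that, before merging, all factors have size at most $q$, each output factor has at most $s$ parents, and each input factor has at most $D$ children. Draw all table rows independently from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. With probability at least $1-\delta$, the factorization is $K$-regular for*
$$K=\Big\lceil\big((2D)^D\ell/\delta\big)^{A}\Big\rceil ,$$
*where $A$ depends only on $q$, $s$ and $\alpha$.*

For fixed $q,s,\alpha,\delta$, this is polylogarithmic in $M$ whenever $D=O(\log\ell/\log\log\ell)$. That degree bound holds with high probability when $\ell=O(k)$ and the parent sets are drawn independently and uniformly.

**Remark (Role of the assumptions).** Some conditions of this kind are needed. A noiseless copy is compatible with every labeling of its tokens. If two output factors have the same parents and the same table, exchanging their two values in a token produces an indistinguishable token.

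## 3 Theoretical Analysis

The algorithms are given $K$, and their running times count arithmetic operations. The proofs of the theorems are in Appendix A.

### 3.1 Recovery from a Predictor

**Theorem 1.** *There are an absolute constant $C_1$ and a randomized algorithm with the following property. Let $p$ have a $K$-regular factorization, and let $0<\eta\le K^{-C_1}$. Given $\eta$ and the values of any predictor with $\mathcal L(\hat p)\le\eta$, the algorithm recovers the factorization with error at most*
$$K^{C_1}\eta$$
*with probability at least $1-K^{-4}$. It runs in time $\mathrm{poly}(N,M,K,1/\eta)$.*

The predictor need not have low rank, and its errors may be adversarial. The proof only uses the weaker hypothesis
$$\frac1N\sum_{x,y}\Big(\sqrt{\hat p(y|x)}-\sqrt{p(y|x)}\Big)^2\le\eta.\tag{2}$$
It therefore also covers data that are close in Hellinger distance to a regular model. Taking $\hat p=p$ and $\eta$ small shows that any two regular factorizations of $p$ are equivalent.

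The algorithm starts from the observation that two outputs differ in exactly one factor if and only if they form a side of no nontrivial analogy. This describes the Hamming graph of $\mathcal Y$ in terms of probabilities. The description is fragile: a few badly predicted tokens form quadratically many pairs, and these could fake an analogy for every true edge.

We show that a token responsible for many fake analogies must belong to a seven-token configuration that cannot occur in a product space. Deleting a light set of tokens removes all such configurations. A random walk then carries a coordinate system across the remaining graph, and the input factors follow from the output factors.

### 3.2 Statistical Complexity

Define the mass of rare outputs by
$$r(\tau)=\nu\{y:\nu(y)<\tau\}.$$

**Theorem 2.** *There are an absolute constant $C$ and a randomized algorithm, running in time $\mathrm{poly}(N,M,K,n)$, with the following property. Let $p$ have a $K$-regular factorization, and suppose that*
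$$K\ge\log_2(NMn),\qquad n\ge K^CN,\qquad r_n:=r(K^C/n)\le K^{-C}.$$
*From $n$ independent samples, with probability at least $1-1/K$, the algorithm recovers the factorization with error at most $K^Cr_n$ and returns a predictor with*
$$\mathcal L(\hat p)\le K^C\,(r_n+1/n).$$
*In particular, recovery is exact when $n\ge K^C\max\{N,\,1/\min_y\nu(y)\}$. Conditionally on exact recovery, refitting the tables on a reserved half of the sample gives expected loss at most*
$$\frac2n\sum_{j\in[\ell]}|\mathrm{pa}_j|\,(q_j-1).$$

Since $r(\tau)\le M\tau$, the last two hypotheses hold when $n\ge K^{2C}(N+M)$. For the noisy copy, $N\,\mathrm{polylog}\,N$ samples give exact recovery and a loss of order $(\log N)/n$.

The proof depends on Theorem 1 being linear in $\eta$. Coordinates that are wrong on mass $\beta$ let us fit a predictor whose loss is much smaller than $\beta$. Applying Theorem 1 to that predictor then halves $\beta$.

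The dependence on $N$ and on $r$ is necessary for each distribution, even when its graph and tables are known.

**Theorem 3.** *Let $p$ have a $K$-regular factorization. For every $n$ and every estimator, which may depend on $p$, there is a relabeling of $\mathcal X$ and $\mathcal Y$ under which, with probability at least $1/7$,*
$$\mathcal L(\hat p)\ \ge\ K^{-26}\Big(\mathbf 1\{n\le N/4\}+r\big(\tfrac1{2Kn}\big)\Big).$$

Outside the range of Theorem 2, the uniform predictor has loss at most $\log M$. Hence, for $K\ge\log_2(NMn)$, and up to powers of $K$ in both $n$ and the loss, the learning curve is
$$\mathbf 1\{n\le N\}+r(1/n)+1/n.$$
The first two terms are the cost of the hidden labels. The last is the usual cost of fitting the tables, which the estimator in Theorem 3 already knows.

**Example (Power laws).** Suppose that the parent sets partition $[k]$ and share one fixed table, for which $K=O(\ell)$. Then $\nu=\pi^{\otimes\ell}$ for some $\pi$. Let $n=e^{\theta\ell}$, where $\theta$ is fixed and
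$$\max\{\log|\mathrm{pa}_1|,H(\pi)\}<\theta<\log(1/\min\pi).$$
Cramér's theorem gives $r(n^{-1+o(1)})=e^{-\ell(I(\theta)+o(1))}$, with
$$I(\theta)=\sup_{u\ge0}\Big(u\theta-\log\sum_v\pi(v)^{1-u}\Big)\le\theta.$$
The optimal loss is therefore $n^{-I(\theta)/\theta+o(1)}$, and it is attained in polynomial time.

### 3.3 Transfer

Arnal et al. call an embedding *factorization-compatible* if it is a sum of embeddings of the input factors. The concatenated one-hot encodings of the recovered factors agree with such an embedding on every correctly labeled input.

**Corollary 1.** *Suppose that the factorization has been recovered with error $\beta$, and let $b=\max_j|\mathrm{pa}_j|$. Let $f:\mathcal X\to\{0,1\}$ depend on $s$ input factors, each having a child. From $m$ uniform labeled examples, one can learn $f$ with probability $1-\delta$ to error*
$$O\Big(\beta+\frac{b^s+s\log\ell+\log(1/\delta)}m\Big).$$

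*Proof.* In every equivalent factorization, $f$ is a function of at most $s$ of the variables $x_{I_j}$. There are at most $\ell^s2^{b^s}$ such functions of the recovered coordinates, and one of them has error at most $\beta$. Minimize the empirical error over this class, and apply the multiplicative Chernoff bound with a union bound. ∎

For bounded $b$ and $s$, and small $\beta$, constant accuracy takes $O(\log\log M)$ examples. Without the first task, learning even one binary factor under a random relabeling takes $\Omega(N)$ examples, since the labels of unseen tokens cannot be predicted.

## 4 Discussion

For regular models with uniform inputs, predicting well and finding the factors are equivalent problems, up to polynomial time and powers of $K$. Hiding the factorization delays learning until the tokens have been seen, and once all have been seen often enough it has essentially no further cost.

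The exponents $C_1$ and $C$ are large, and we have not optimized them, so the results are asymptotic rather than practical. Theorem 1 applies to any network that reaches a small enough loss, but we do not prove that gradient descent reaches it. It would also be useful to allow dependent input factors, and tables with repeated rows, for which the input coordinates have further ambiguities.

## A Theory Supplement

We write $X\lesssim Y$ for $X\le K^{O(1)}Y$, with an absolute exponent. Let $a_y=(\sqrt{P(x,y)})_{x\in\mathcal X}$, so that $\|a_y\|^2=\nu(y)$. Products and inequalities between vectors are entrywise.

We write $y\sim y'$ if $y$ and $y'$ differ in exactly one coordinate. This relation defines the *Hamming graph*. By (R1) and (R2), we have $q_j\le K$, $|\partial j|\le\log_2K$ and $\min\nu\ge K^{-K}$. The Hamming graph therefore has degree at most $K^2$.

### A.1 Consequences of Regularity

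**Lemma 1.** *Let $\lambda=K^{-9}$.*

*(a) If $J\subseteq\partial j$ and $F$ is the set of outputs that agree with $y$ outside $J$, then $p(y|x)\ge p(F|x)/K$. In particular, $a_{y'}\ge K^{-1/2}a_y$ when $y\sim y'$.*

*(b) If $(y,y';w,w')$ is an analogy, then $a_ya_{y'}=a_wa_{w'}$. Otherwise*
$$\|a_ya_{y'}-a_wa_{w'}\|_1\ge\lambda\langle a_y,a_{y'}\rangle.$$

*(c) Every $f:\mathcal Y\to\mathbb R$ satisfies $\mathrm{Var}_\nu f\le K^4\mathcal E(f)$, where*
$$\mathcal E(f)=\sum_y\sum_{y'\sim y}\nu(y)\,(f(y)-f(y'))^2.$$

*Proof.* Part (a) follows from (R2), and the first claim of (b) from (FH).

For the second claim of (b), we use an anti-concentration argument in the spirit of Klivans and Meka (2017). Let $h(x)$ be the logarithm in (R4), and choose $x^*$ with $|h(x^*)|\ge1/K$. For every $x$, Möbius inversion gives
$$h(x^*)=\sum_{S\subseteq[k]}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,h(x^*_T,x_{[k]\setminus T}).$$
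The function $h$ is a sum of functions of the $x_{I_j}$, so the inner sum vanishes unless $S$ lies in some $I_j$. At most $\sum_j3^{|I_j|}\le K^3$ terms remain. Hence every $x$ can be modified within one parent set to give a point $x'$ of $E=\{|h|\ge K^{-4}\}$.

Let $\pi$ be the distribution proportional to $a_ya_{y'}$. By (R2), $\pi(x)\le K\pi(x')$. Each $x'$ arises from at most $\sum_j|\mathrm{pa}_j|\le K^2$ points $x$, so $\pi(E)\ge K^{-3}$. Therefore
$$\frac{\|a_ya_{y'}-a_wa_{w'}\|_1}{\langle a_y,a_{y'}\rangle}=\mathbb E_\pi|1-e^{h/2}|\ge K^{-3}\cdot\frac{K^{-4}}4\ge\lambda .$$

For (c), generate each $y_j$ from $x_{I_j}$ and an independent noise variable. Then $y$ is a function of at most $2K^2$ independent variables, namely the noises and the input factors that have children. Resampling one of them gives an output $y^*$ that differs from $y$ only on a fixed set $J$ contained in some $\partial j$.

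Let $F(y)$ be the set in (a), and put $G(w)=\sum_{w'\sim w}(f(w)-f(w'))^2$. Changing one coordinate at a time gives
$$\mathbb E(f(y)-f(y^*))^2\le K\,\mathbb E\sum_{w\in F(y)}G(w)=K\sum_w\nu(F(w))\,G(w)\le K^2\mathcal E(f).$$
The Efron–Stein inequality completes the proof. ∎

### A.2 Proof of Theorem 1

The Kullback–Leibler divergence dominates the left side of (2), so it suffices to assume (2). Define $\hat a_y$ and $\hat\nu$ from $\hat p$ in the same way as $a_y$ and $\nu$. Then $\sum_y\|\hat a_y-a_y\|^2\le\eta$.

Call $E\subseteq\mathcal Y$ *negligible* if $\nu(E)\lesssim\eta$. We may equally use $\hat\nu$ in this definition, because $\hat\nu(E)\le2\nu(E)+2\eta$ and conversely. By Lemma 1(a), the Hamming neighborhood of a negligible set is negligible. The constant $C_1$ is chosen last, larger than all the exponents that arise.

Set
$$t_0=K^{-3},\qquad t_1=K^{-6},\qquad t_2=K^{-100},\qquad\epsilon=K^{-120}.$$
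Call $y$ *good* if $\|\hat a_y-a_y\|\le\epsilon\|a_y\|$, and *bad* otherwise. The bad tokens have $\nu$-mass at most $\eta/\epsilon^2$, so they form a negligible set. Good tokens satisfy $\hat\nu(y)/\nu(y)\in[1/2,2]$ and, by Cauchy–Schwarz,
$$\|\hat a_y\hat a_{y'}-a_ya_{y'}\|_1\le3\epsilon\,\|a_y\|\|a_{y'}\|.\tag{3}$$
We delete all tokens with $\hat\nu(y)=0$; these are bad.

#### Step 1: The Hamming graph

**Lemma 2.** *One can compute in polynomial time a graph $\hat H$ of maximum degree at most $K^2$ on a subset of $\mathcal Y$, such that all tokens outside a negligible set are* sound. *A token is sound if it is good, belongs to $\hat H$, and has exactly its Hamming neighbors as neighbors in $\hat H$.*

*Proof.* **The test.** For a quadruple $(y,y';w,w')$, let $S=\langle\hat a_y,\hat a_{y'}\rangle$, and let $m$ be the largest of its four $\hat\nu$-masses. The quadruple *passes at level $t$* if
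$$S\ge tm\qquad\text{and}\qquad\|\hat a_y\hat a_{y'}-\hat a_w\hat a_{w'}\|_1\le\lambda S/2.$$
Suppose that all four tokens are good and that $S\ge t_2m$. By (3), each product has error at most $6\epsilon m\le\lambda S/8$. By Lemma 1(b), the tested norm is then at most $\lambda S/4$ for an analogy, and at least $5\lambda S/8$ otherwise. Thus:

(∗) *A quadruple of good tokens with $S\ge tm$, where $t\ge t_2$, passes at level $t$ if and only if it is an analogy.*

**Removing conflicts.** A *conflict* is a tuple $(w,w_1,w_2,y_1,y_1',y_2,y_2')$ with $y_1\ne y_2$ such that

- $(y_1,y_1';w,w_1)$ and $(y_2,y_2';w,w_2)$ pass at level $t_1$, and
- $(y_1,y_2';y_2,y_1')$ passes at level $t_2$.

Every conflict contains a bad token. Otherwise (∗) would make all three quadruples analogies, and we would have
$$\mathbf w_1-\mathbf w_2=(\mathbf y_1-\mathbf y_2)+(\mathbf y_1'-\mathbf y_2')=2(\mathbf y_1-\mathbf y_2).$$
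This is impossible for zero-one vectors with $\mathbf y_1\ne\mathbf y_2$.

We now use the hitting-set algorithm of Bar-Yehuda and Even (1981). It repeatedly takes a set that has not been hit, subtracts its smallest remaining weight from all its elements, and selects those that reach zero. For sets of size at most $b$, it returns a hitting set of weight at most $b$ times the optimum. Apply it to the conflicts with weights $\hat\nu$, and delete the selected tokens. They form a negligible set, and no conflict remains among the survivors.

Define a graph $H$ on the survivors. Distinct tokens $y,y'$ are adjacent if
$$\langle\hat a_y,\hat a_{y'}\rangle\ge t_0\max\{\hat\nu(y),\hat\nu(y')\}\tag{4}$$
and no survivors with $\{w,w'\}\ne\{y,y'\}$ make $(y,y';w,w')$ pass at level $t_1$.

**Missing edges.** Let $y\sim y'$ be good survivors. They satisfy (4), by Lemma 1(a) and (3). If they are not adjacent in $H$, then some $(y,y';w,w')$ with $\{w,w'\}\ne\{y,y'\}$ passes at level $t_1$. This quadruple is not an analogy, so one of $w,w'$ is bad. Call that token $w$, and say that it *blocks* $(y,y')$.

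The test and Cauchy–Schwarz give
$$\frac S2\le\sum_x\min\{\hat a_y\hat a_{y'},\hat a_w\hat a_{w'}\}(x)\le\sqrt{\langle\hat a_y,\hat a_w\rangle\langle\hat a_{y'},\hat a_{w'}\rangle}.$$
Hence $\langle\hat a_y,\hat a_w\rangle\ge t_1^2m/4\ge cm$, where $c=K^{-14}$. It follows that the cosine between $\hat a_y$ and $\hat a_w$ is at least $c$, and that
$$c^2\hat\nu(w)\le\hat\nu(y)\le c^{-2}\hat\nu(w).\tag{5}$$

The *type* of $(y,y')$ is the vector $\mathbf y'-\mathbf y$. There are at most $K^3$ types. We claim that $w$ blocks at most $2/c^2$ pairs of each type.

Suppose that it blocks $b>2/c^2$ such pairs. The sum of the $b$ unit vectors $\hat a_y/\|\hat a_y\|$ has squared norm at least $c^2b^2$. So two of the pairs, say $(y_1,y_1')$ and $(y_2,y_2')$, have cosine at least $c^2/2$ between $\hat a_{y_1}$ and $\hat a_{y_2}$. Put $R=\|a_{y_1}\|\|a_{y_2}\|$. By (3), $\langle a_{y_1},a_{y_2}\rangle\ge c^2R/8$. By Lemma 1(a) and (3) again,
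$$\langle\hat a_{y_1},\hat a_{y_2'}\rangle\ge K^{-1/2}c^2R/16.$$
By (5), $R\ge c^2\hat\nu(w)/2$, and the four tokens have $\hat\nu$-mass at most $4Kc^{-2}\hat\nu(w)$ each. The quadruple $(y_1,y_2';y_2,y_1')$ therefore has
$$S/m\ge c^6/(128K^{3/2})\ge t_2.$$
It is an analogy because the two pairs have the same type, so it passes by (∗). This is a conflict among survivors, a contradiction that proves the claim.

By the claim and (5), the tokens $y$ with a blocked pair $(y,y')$ have $\hat\nu$-mass at most $2K^3c^{-4}\hat\nu(\text{bad})$. They form a negligible set.

**False edges.** Let $U$ consist of the bad tokens, the deleted tokens and their Hamming neighbors. This set is negligible. Suppose that $y,y'\notin U$ satisfy (4) and differ in at least two coordinates. Exchanging one of these coordinates gives good survivors $w\sim y$ and $w'\sim y'$, which form a nontrivial analogy with $y,y'$. Here $S\ge t_0m/(4K)\ge t_1m$, so the quadruple passes, and $y,y'$ are not adjacent. Thus every edge of $H$ that avoids $U$ is a Hamming edge.

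Consequently every star of $H$ with $K^2+1$ leaves meets $U$. Apply the hitting-set algorithm to these stars, which can be found by inspecting degrees, and delete the selected tokens. This removes a negligible set and leaves a graph $\hat H$ of degree at most $K^2$. By (4), adjacent tokens have $\hat\nu$-masses within a factor $t_0^{-2}$ of each other. The neighbors of $U$ in $\hat H$ therefore form a negligible set.

A token is sound unless it lies in $U$, neighbors $U$ in $\hat H$, has a blocked pair, or is within Hamming distance one of a token removed with the stars. All four sets are negligible. ∎

#### Step 2: The output coordinates

Call a token *safe* if it and all its Hamming neighbors are sound. The unsafe tokens form a negligible set.

Draw $y^0\sim\hat\nu$. If $y^0$ is safe, its neighborhood in $\hat H$ is a disjoint union of cliques of sizes $q_j-1$, one for each output factor. Number the cliques, give $y^0$ the label $(1,\dots,1)$, and number the members of clique $j$ from $2$ to $q_j$. This fixes an equivalent coordinate system, which we use from now on.

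A *frame* at $y$ consists of a label for $y$ and a naming of its neighbors. It is correct if the label is right and the neighbor named $(j,v)$ is obtained by setting coordinate $j$ to $v$. We have a correct frame at $y^0$. When moving from $y$ to the neighbor $y'$ named $(j,v)$, update the frame as follows.

- Set coordinate $j$ of the label to $v$.
- Name $y$ by $j$ and the old value of that coordinate. The other neighbors in direction $j$ keep their names.
- For $j'\ne j$, give the name $(j',v')$ to the common neighbor, other than $y$, of $y'$ and the token previously named $(j',v')$. Abort if there is not exactly one.

Two tokens at Hamming distance two have exactly two common neighbors. Hence a move from a safe token preserves correctness.

Run the following walk from $y^0$ for $T=K^{16}$ steps, carrying the frame. Propose each neighbor $y'$ with probability $1/(2K^2)$, and accept with probability $\min\{1,\hat\nu(y')/\hat\nu(y)\}$. Repeat the walk independently from the same $y^0$, and give each token the label that it most often receives as an endpoint.

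For the analysis, let $\tilde\nu$ be proportional to $\hat\nu$ on good tokens and to $\nu$ on bad ones, so that $\tilde\nu/\nu\in[1/4,4]$. Let $Q$ be the same Metropolis chain for $\tilde\nu$ on the true Hamming graph. The two walks coincide until they visit an unsafe token.

The chain $Q$ is lazy and reversible. Its Dirichlet form is at least $\mathcal E(f)/(16K^3)$, and Lemma 1(c) gives $\mathrm{Var}_{\tilde\nu}f\le4K^4\mathcal E(f)$. Its spectral gap $\gamma$ is therefore at least $K^{-13}$. The standard bound
$$|Q^T(y^0,y)/\tilde\nu(y)-1|\le e^{-\gamma T}/\min\tilde\nu$$
(Levin and Peres, 2017, Chapter 12) yields $Q^T(y^0,y)\ge\nu(y)/8$ for all $y$.

Let $b$ be the probability, given $y^0$, that $Q$ visits an unsafe token by time $T$. We have $\hat\nu\le2\tilde\nu$ on safe tokens, so stationarity gives
$$\mathbb Eb\le\hat\nu(\text{unsafe})+2(T+1)\,\tilde\nu(\text{unsafe})\lesssim\eta.$$
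By Markov's inequality, $b\lesssim\eta$ with probability at least $1-K^{-5}$. In that case $b<1$, so $y^0$ is safe.

Let $b_y$ and $b'_y$ be the probabilities of visiting an unsafe token and ending at $y$, for $Q$ and for the actual walk respectively. Each family sums to at most $b$. A walk gives $y$ its right label with probability at least $\nu(y)/8-b_y$, and a wrong label with probability at most $b_y'$.

The difference is at least $\nu(y)/16$ outside a set of mass $32b$. The tokens with $\nu(y)<\eta/M$ have total mass at most $\eta$. By Hoeffding's inequality, $\mathrm{poly}(M,K,1/\eta)$ walks label all the remaining tokens correctly, except with probability $K^{-5}$. So, with probability at least $1-K^{-4}$, the set $E$ of mislabeled outputs is negligible.

#### Step 3: The input coordinates and the graph

Let $\hat r_j(x)$ be the law of the recovered $j$-th coordinate under $\hat p(\cdot|x)$. For every $j$,
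$$\|\hat r_j(x)-p_j(\cdot|x_{I_j})\|_\infty\le\big\|\sqrt{\hat p(\cdot|x)}-\sqrt{p(\cdot|x)}\big\|+p(E|x).$$
Call $x$ *accurate* if the right side is at most $1/(20K)$. By (2) and Markov's inequality, the fraction $\zeta$ of inaccurate inputs satisfies $\zeta\lesssim\eta$. In particular, $\zeta<1/(4K^2)$.

Call $x$ *heavy* for $j$ if at least $N/(2K)$ inputs $x'$ satisfy $\|\hat r_j(x')-\hat r_j(x)\|_\infty\le1/(10K)$. Every accurate input is heavy, and the vector of every heavy input lies within $3/(20K)$ of a true row. By (R3), clustering the heavy inputs at distance $1/(2K)$ gives exactly one cluster for each row. We thus obtain $x_{I_j}$, up to renaming its values, on all accurate inputs. Assign the inputs that are not heavy arbitrarily.

A pair of values of $(x_{I_j},x_{I_{j'}})$ is either impossible or has probability at least $K^{-2}$. Thresholding frequencies at $1/(2K^2)$ therefore determines exactly which pairs are compatible.

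For $S\subseteq I_j$, let $\Pi_j(S)$ be the partition of the values of $x_{I_j}$ according to $x_S$. We use three elementary facts.

- The connected components of the compatibility graph for $j,j'$ give $\Pi_j(I_j\cap I_{j'})$.
- The finest common coarsening of $\Pi_j(S)$ and $\Pi_j(S')$ is $\Pi_j(S\cap S')$, and their common refinement is $\Pi_j(S\cup S')$.
- The partition $\Pi_j(S')$ refines $\Pi_j(S)$ if and only if $S\subseteq S'$.

We can therefore list, as partitions, the at most $2^{|I_j|}\le K$ intersections $S$ of parent sets that lie in $I_j$. For each of them we can compute $J(S)=\{j':S\subseteq I_{j'}\}$, which also identifies $S$ across different $j$. Finally we can compute $\Pi_j(S^-)$, where $S^-$ is the union of the intersections strictly contained in $S$.

The smallest intersection containing a factor $i$ is $\bigcap_{j\in\mathrm{ch}(i)}I_j$. Hence $i\in S\setminus S^-$ if and only if $\mathrm{ch}(i)=J(S)$. After merging there is at most one such $i$, and for it $S^-=\{i':\mathrm{ch}(i')\supsetneq\mathrm{ch}(i)\}$.

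For each $S$ with $S\ne S^-$, fix one $j\in J(S)$ and number the blocks of $\Pi_j(S)$ within each block of $\Pi_j(S^-)$. This gives a coordinate of the form (1), together with its set of children $J(S)$. Every factor that has a child is obtained exactly once.

A childless factor, if there is one, has a size $N_0$ determined by the other sizes. Within each class of the other recovered coordinates, give distinct numbers to the first $N_0$ inputs and arbitrary numbers to the rest. A class contains no more surplus inputs than wrongly classified ones, so the error at most doubles. ∎

### A.3 Proof of Theorem 2

The exponents hidden in $\lesssim$ do not depend on $C$, which is chosen last. The hypotheses imply $K\ge C$, so $K$ is large.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $X$ be a random $d_1\times d_2$ matrix with $\|X\|\le R$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$. Then the mean of $n'$ independent copies is within $O(\sqrt{VL/n'}+RL/n')$ of $\mathbb EX$, except with probability $(d_1+d_2)e^{-L}$. We take $L=K^2$. Since $NM\le2^K$, this permits union bounds over all tokens and table entries.

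Reserve half of the sample. Split the rest into batches of size $n'=\lfloor n/K^4\rfloor$, and put $t=K^{C-5}$. Then $n'\ge tN$.

Let $\mathcal R$ be the set of outputs seen fewer than $2t$ times in the first batch. Let $\rho$ be $K^7/n$ plus twice the frequency of $\mathcal R$ in the second batch. By Chernoff bounds, with probability at least $1-K^{-4}$, every $y\notin\mathcal R$ has $n'\nu(y)\ge t$, every $y\in\mathcal R$ has $\nu(y)<4t/n'\le K^C/n$, and
$$\nu(\mathcal R)+1/n\le\rho\lesssim r_n+1/n.$$
We condition on this event.

**Lemma 3.** *There is an absolute constant $C_2$ such that, from two fresh batches, one can compute in polynomial time a predictor that satisfies the following with probability at least $1-K^{-4}$.*

*(a) With no further information, $\mathcal L(\hat p)\le K^{C_2}(t^{-1/2}+\rho)$.*

*(b) Given $\beta\in[\rho,K^{-C_2}]$ and a factorization recovered with error $\beta$,*
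$$\mathcal L(\hat p)\le K^{C_2}(\beta t^{-1/2}+\beta^2+\rho).$$

*Proof.* We begin with (b), and regard the equivalent factorization that was recovered as the true one.

Estimate the tables by conditional frequencies in the first batch, using the recovered coordinates. Each row has probability at least $1/K$, so every entry of the estimate $\tilde p_j$ has error $\lesssim\beta+n^{-1/2}$. In particular all entries are at least $1/(2K)$. Let $p^\circ$ be the model with these tables and the true coordinates. Bounding the divergence of each row by its $\chi^2$-divergence gives
$$\mathcal L(p^\circ)\lesssim\beta^2+1/n.$$

We have $\log p^\circ(y|x)=\langle e_x,u_y\rangle$, where $u_y=\mathbf y$ and $e_x=(\log\tilde p_j(v|x_{I_j}))_{j,v}$. Let $\tilde e_x$ and $\tilde u_y$ be the same vectors formed with the recovered coordinates. All have norm at most $K^2$. Put $B=2K^2$.

Let $P'$ be the empirical law of the second batch, with output marginal $\nu'$. Consider the logit matrices
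$$Z_{xy}=\langle\tilde e_x,\tilde u_y\rangle+\langle f_x,\tilde u_y\rangle+\langle\tilde e_x,g_y\rangle+W_{xy},$$
subject to $\|f_x\|,\|g_y\|\le B$, $|W_{xy}|\le B^2$, and
$$\frac1N\sum_x\|f_x\|\le B\beta,\qquad\sum_y\nu'(y)\|g_y\|\le4B\beta,\qquad\Big\|\big(W_{xy}\sqrt{\nu'(y)/N}\big)_{x,y}\Big\|_*\le2B^2\beta.$$
Here $\|\cdot\|_*$ is the nuclear norm, and all the constraints are convex.

Since $n'\beta\ge K^2$, the mislabeled outputs have $\nu'$-mass at most $4\beta$, except with probability $e^{-K^2}$. Then $\log p^\circ$ is feasible, with
$$f_x=e_x-\tilde e_x,\qquad g_y=u_y-\tilde u_y,\qquad W_{xy}=\langle f_x,g_y\rangle.$$
Indeed $f$ and $g$ vanish on correctly labeled tokens, and the nuclear norm of a product is at most the product of the Frobenius norms.

Use the ellipsoid method to minimize
$$\frac1N\sum_x\log\sum_ye^{Z_{xy}}-\langle P',Z\rangle$$
over this set to accuracy $1/n$, and let $\hat p$ be the softmax of the solution. With $P$ in place of $P'$, the objective equals the loss plus a constant. Writing $\Xi=P'-P$ and $\tilde Z_{xy}=\langle\tilde e_x,\tilde u_y\rangle$, we obtain
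$$\mathcal L(\hat p)\le\mathcal L(p^\circ)+2\sup_Z|\langle\Xi,Z-\tilde Z\rangle|+1/n.\tag{6}$$

The columns in $\mathcal R$ contribute at most $3B^2(\nu+\nu')(\mathcal R)\lesssim\rho$ to the supremum. For the other columns, the Chernoff and Bernstein inequalities give $\nu(y)\le2\nu'(y)$ and
$$\Big\|\sum_{y\notin\mathcal R}\Xi_{xy}\tilde u_y\Big\|\lesssim\frac1{N\sqrt t},\qquad\Big\|\sum_x\Xi_{xy}\tilde e_x\Big\|\lesssim\frac{\nu(y)}{\sqrt t}$$
for all $x$ and all $y\notin\mathcal R$. They also give
$$\Big\|\big(\Xi_{xy}\sqrt{N/\nu(y)}\big)_{x,\,y\notin\mathcal R}\Big\|_{\mathrm{op}}\lesssim\frac1{\sqrt t}.$$
For the last bound, a sample $(x,y)$ with $y\notin\mathcal R$ contributes a matrix with the single entry $\sqrt{N/\nu(y)}$. Both $N$ and $1/\nu(y)$ are at most $n'/t$, so we may take $R=V=n'/t$.

Pairing these three bounds with the constraints on $f$, $g$ and $W$ shows that the columns outside $\mathcal R$ contribute $\lesssim\beta/\sqrt t$. With (6), this proves (b).

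For (a), use the same program with $\tilde e=\tilde u=0$ and $\beta=1$, so that only $W$ is needed. Compare with $p^\circ=p$, whose logits are feasible. ∎

Let $A=C_1+C_2$ and $\beta_0=K^{-A-2}$. Since $\rho\lesssim K^{-C}$, we can choose $C$ so large that
$$K^A(t^{-1/2}+\rho)\le\beta_0/4.$$
Lemma 3(a), followed by Theorem 1, recovers the factorization with error $\beta_0$. If the error is at most $\beta\in[\rho,\beta_0]$, then Lemma 3(b) and Theorem 1 reduce it to
$$K^A(\beta t^{-1/2}+\beta^2+\rho)\le\beta/2+K^A\rho,$$
and the right side again lies in $[\rho,\beta_0]$.

After $K\ge\log_2n$ such rounds, both the recovery error and the loss of the last predictor are at most
$$3K^A\rho\le K^{C/2}(r_n+1/n).$$
We have used $2K+4$ batches, and the total failure probability is at most $(2K+3)K^{-4}\le1/K$.

If $r_n\ge1/n$, the recovery error is at most $K^Cr_n$. Otherwise it is less than $K^C/n$. No input can then be wrong, nor can any output of mass at least $K^C/n$, so the error is at most $r_n$. In particular, $r_n=0$ gives exact recovery.

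Finally, refit each row on the reserved half by adding one to all counts. We use the bound $\mathbb E[1/(1+\mathrm{Bin}(m,\theta))]\le1/((m+1)\theta)$ twice. First, for a row of table $j$ observed $m$ times, it bounds the expected $\chi^2$-divergence, and hence the expected loss, by $(q_j-1)/(m+1)$. Second, it gives $\mathbb E[1/(m+1)]\le2|\mathrm{pa}_j|/n$. Averaging over rows and summing over $j$ proves the last claim. ∎

### A.4 Proof of Theorem 3

We bound the left side of (2) from below. Choose disjoint pairs of outputs, each of total mass at most $1/(2n)$, and swap the names within each pair independently with probability $1/2$.

A given pair $\{y,y'\}$ is absent from the sample with probability at least $1/2$, and its swap is then independent of the sample. So, with probability at least $1/4$, the estimated column at the first name has squared error at least $\|a_y-a_{y'}\|^2/4$.

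Let $\Sigma$ be the sum of these quantities over all pairs, and let $X$ be their sum over the pairs where such an error occurs. Then $X\le\min\{\Sigma,\mathcal L(\hat p)\}$ and $\mathbb EX\ge\Sigma/4$. It follows that $\mathcal L(\hat p)\ge\Sigma/8$ with probability at least $1/7$. By averaging, this holds for some fixed relabeling. The same argument applies to pairs of inputs and the rows of $\sqrt P$.

For outputs, partition $\mathcal Y$ into lines along the first coordinate. By Lemma 1(a), every token of mass less than $1/(2Kn)$ lies on a line of mass less than $1/(2n)$. Choose one pair on each line of mass less than $1/(2n)$. Lemma 1(b) applied to $(y,y;y,y')$, together with Cauchy–Schwarz, gives
$$\|a_y-a_{y'}\|^2\ge\lambda^2\nu(y)\ge\lambda^2\nu(\text{line})/K.$$
Hence $\Sigma/8\ge K^{-24}\,r(1/(2Kn))$.

For inputs, suppose that $n\le N/4$, so that every pair has mass at most $1/(2n)$. There are at least $N/3$ disjoint pairs that differ only in a fixed factor of $I_1$. By (R3), the two corresponding rows of $\sqrt P$ are at squared distance at least $1/(NK^2)$. Hence $\Sigma/8\ge1/(96K^2)$. Taking the larger of the two bounds proves the theorem. ∎

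### A.5 Proof of Proposition 1

Merging input factors does not affect (R1)–(R4), so we work before merging. The constants $c_1,c_2,c_3$ depend only on $q,s,\alpha$. Condition (R1) is immediate, and $|\partial j|\le sD$.

Each table entry has law $\mathrm{Beta}(\alpha,(q_j-1)\alpha)$, so $\mathbb E\kappa_j^{-\alpha/2}\le c_1$. By independence and Markov's inequality, (R2) fails with probability at most $\ell c_1^{sD}K^{-\alpha/2}$.

These Beta laws give mass at most $c_2K^{-\min\{\alpha,1\}}$ to any interval of length $2/K$. Thus (R3) fails with probability at most $\ell q^{2s}c_2K^{-\min\{\alpha,1\}}$.

The logarithm in (R4) has the form
$$h(x)=\sum_j\sum_vm_j(v)\log p_j(v|x_{I_j}).$$
Each $m_j$ is one of at most $q^4$ integer vectors with zero sum, and they are not all zero. Join two output factors when they share a parent. The connected components of $\{j:m_j\neq0\}$ contribute functions of disjoint sets of input coordinates, so their oscillations add. It therefore suffices to show, for every connected $J$ and all nonzero $(m_j)_{j\in J}$, that the partial sum $h_J$ has oscillation at least $2/K$.

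Choose greedily $u=\lceil|J|/(sD)\rceil$ members of $J$ with disjoint parent sets. Fix an input $x^0$. For each chosen $j$, obtain $x^j$ from $x^0$ by changing one parent of $j$. The row $p_j(\cdot|x^j_{I_j})$ occurs in $h_J(x^j)$, but not in $h_J(x^0)$, nor in $h_J(x^{j'})$ for any other chosen $j'$.

A Dirichlet row is a normalized vector of independent $\mathrm{Gamma}(\alpha)$ variables $G_v$. Since $m_j$ sums to zero, this row contributes $\sum_vm_j(v)\log G_v$, which has a density bounded by $c_3$. Conditionally on all the other rows, the $u$ differences $h_J(x^j)-h_J(x^0)$ are independent. They all lie in $(-2/K,2/K)$ with probability at most $(4c_3/K)^u$.

There are at most $\ell(esD)^b$ connected sets of size $b$. Hence (R4) fails with probability at most
$$\ell sD\sum_{u\ge1}\Big(\frac{4c_3\,(esDq^4)^{sD}}K\Big)^u .$$
For a large enough $A=A(q,s,\alpha)$, each of the three failure probabilities is at most $\delta/3$. ∎
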